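# A short proof of the convergence rates of $R$-convex hulls under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aaron, Doukhan and Reboul showed that the $R$-convex hull of a stationary sample recovers the support of the marginal density, together with its boundary, topology, volume and perimeter, at explicit almost sure rates. The support is assumed compact with inside and outside rolling balls, $R$ is less than the outside radius, and the density is at least a multiple of a power of the distance to the boundary. The process is strongly mixing or $\theta$-weakly dependent, with exponential or polynomial decay.

We give a short, self-contained proof of this theorem. One explicit map, the identity plus a contraction, carries the hull onto the support, and one inequality handles both kinds of dependence. Under polynomial decay the proof gives strictly better exponents. It also yields the companion theorem on regular level sets of a $C^2$ density with bounded derivatives, given a uniformly consistent density estimator.

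*Keywords:* set estimation, $R$-convex hull, rolling ball property, perimeter, strong mixing, weak dependence

## 1. Introduction

Successive positions of a tracked animal are dependent, yet one would like to infer from them the shape, area and boundary length of its territory. This amounts to estimating the support $S$ of a density $f$ on $\mathbb R^d$, or a level set of $f$, from a stretch $\mathbb X_n=\{X_1,\dots,X_n\}$ of a stationary process. A standard estimator is $C_R(\mathbb X_n)$, where the $R$-convex hull of a set $Y$ is what remains after removing every open ball of radius $R$ that misses $Y$:
$$C_R(Y)=\mathbb R^d\setminus\bigcup_{\mathring B(z,R)\cap Y=\emptyset}\mathring B(z,R).$$

For independent data, Hausdorff rates under rolling ball conditions go back to Walther [14] and Rodríguez-Casal [12], and level sets are treated in [13, 14]. Topology and perimeter are harder, because the Hausdorff distance controls neither. Perimeter rates were obtained for the planar $\alpha$-shape by Arias-Castro and Rodríguez-Casal [4], and for the hull in any dimension by Aaron, Cholaquidis and Fraiman [2]. These works compare the tangent spaces of the two boundaries.

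For dependent data, Kallel and Louhichi [10] reconstruct the homotopy type of the support from unions of balls. The theorem considered here is Theorem 2 of Aaron, Doukhan and Reboul [3], whose proof is the only earlier one we know. That proof takes the boundary homeomorphism and the perimeter bound from [2, Theorem 4.1]. It also relies on the generalized Blaschke theorem [15] and on Minkowski contents of sets of positive reach. On the probabilistic side it needs two covering estimates, each tuned in four cases.

Our proof uses none of these results. It rests on three simplifications.

- We do not study the faces or tangent spaces of the hull. We write it as $\{s+w\le0\}$, where $s$ is the signed distance to $\partial S$ and $w$ is an explicit function. Near $\partial S$, this function is of size $\varepsilon$ and is $O(\sqrt\varepsilon)$-Lipschitz. Moving points by $w$ in the normal direction gives both homeomorphisms and both Hausdorff bounds. Expanding a square then gives the perimeter bound.
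- This argument needs no separate control of $d_H(\mathbb X_n,S)$, so one covering estimate disappears.
- We smooth the indicator of a set once, before any covariance is taken. The two kinds of dependence then become one case, and there is no smoothing error to estimate.

Several ingredients are borrowed. The reduction to empty balls comes from [12, 14]. The recursion in Lemma 1 and the use of Lipschitz test functions come from [3]. Lemma 2 is classical [9, 14, 15], and our proof of its bound on normals is the four ball argument of Lewicka and Peres [11]. Passing from size $\varepsilon$ to slope $\sqrt\varepsilon$ is a Landau-type inequality; such estimates for distance functions are standard in geometric inference [5], and the related double offsets are studied in [6]. Small perturbations of the identity are also familiar in reconstruction, see for instance [1].

Everything we need from these sources is proved below. Beyond elementary calculus, we use only the contraction principle, the Borel–Cantelli lemma, and the fact that an $L$-Lipschitz map multiplies $j$-dimensional Hausdorff measure by at most $L^j$.

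Section 2 sets the framework. Sections 3 and 4 state the results for supports and level sets, Section 5 contains the proofs, and Section 6 concludes.

## 2. General framework

### 2.1. Notation

- The norm $\|\cdot\|$ is Euclidean. The closed and open balls are $B(x,\rho)$ and $\mathring B(x,\rho)$. The volume of the unit ball of $\mathbb R^j$ is $\omega_j$, with $\omega_0=1$.
- We write $d(x,E)$ for the distance from $x$ to $E$, $d_H$ for the Hausdorff distance, and $|E|_j$ for $j$-dimensional Hausdorff measure.
- $E\approx F$ means that $E$ and $F$ are homeomorphic. The symbol $\lesssim$ denotes an inequality up to a constant factor.
- Given a nonempty compact set $S$, its signed distance is $s(x)=-d(x,\partial S)$ on $S$ and $s(x)=d(x,\partial S)$ off $S$. It is $1$-Lipschitz, since a segment from $S$ to its complement meets $\partial S$.

### 2.2. Dependence conditions

Throughout, $\mathbf X=(X_i)_{i\in\mathbb Z}$ is strictly stationary with marginal density $f$, and $\mathcal F_j^l=\sigma(X_i,\ j\le i\le l)$.

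**Strong mixing.** The coefficients are
$$\alpha(q)=\sup\{|\operatorname{cov}(\mathbf 1_A,\mathbf 1_{A'})|:\ A\in\mathcal F_{-\infty}^0,\ A'\in\mathcal F_q^\infty\}.$$

**$\theta$-weak dependence** [7, 8]. We need only the case of one future variable in the definition of the coefficients $\theta(q)$. It states that
$$|\operatorname{cov}(W,g(X_q))|\le\operatorname{Lip}(g)\,\theta(q)$$
for bounded Lipschitz $g$ and $\mathcal F_{-\infty}^0$-measurable $W$ with $|W|\le1$.

Let $\tau(q)$ stand for either $\alpha(q)$ or $\theta(q)$. Suppose that $W$ and $g$ take values in $[0,1]$, and that $\operatorname{Lip}(g)\le1/\delta$ with $0<\delta\le1$. Then
$$\operatorname{cov}(W,g(X_q))\le\tau(q)/\delta. \tag{1}$$
For $\theta$ this is the definition. For $\alpha$, write $W=\int_0^1\mathbf 1_{\{W>u\}}\,du$ and likewise for $g(X_q)$; the covariance is then at most $\alpha(q)$. For independent data, (1) holds with $\tau=0$.

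### 2.3. A key result under dependence

Dependence enters only through the following bound.

**Lemma 1.** *Let $E$ be a Borel set with $\mathbb P(X_0\in E)\ge\mu>0$. For $0<\delta\le1$ and integers $k,q\ge1$,*
$$\mathbb P\big(d(X_i,E)\ge\delta\ \text{ for all }1\le i\le kq\big)\le e^{-k\mu}+\frac{\tau(q)}{\mu\delta}.$$

## 3. Support estimation

### 3.1. Distributional background

**Definition 1.** A nonempty compact set $S$ has the *$(R_o,R_i)$-rolling property* if every $p\in\partial S$ lies on the boundary of an open ball of radius $R_o$ disjoint from $S$, and on the boundary of a closed ball of radius $R_i$ contained in $S$.

Our assumption, with constants $R_o,R_i,f_0>0$ and $\alpha\ge0$, is:

**(S)** $S$ has the $(R_o,R_i)$-rolling property, and $f(x)\ge f_0\,d(x,\partial S)^\alpha$ for all $x\in S$.

When $S$ is the support of $f$, this defines the class $\mathcal M_{R_o,R_i,f_0,\alpha}$ of [3]. We fix $0<R<R_o$ and put
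$$r=\min(R,R_i),\qquad \kappa=\frac{d+1+2\alpha}{2}\ge1,\qquad c_0=f_0\,\omega_{d-1}\Big(\frac r2\Big)^{\frac{d-1}2}.$$

### 3.2. Main theoretical results

**Theorem 1.** *Assume that the support $S$ of $f$ satisfies (S), and let $0<R<R_o$. Consider one of the following cases.*

*(a) The data are independent, and*
$$\varepsilon_n=13\left(\frac{d+1}{c_0}\cdot\frac{\ln n}{n}\right)^{1/\kappa}.$$

*(b) $\tau(q)\le B_0b^q$ for some $B_0>0$ and $0<b<1$, and*
$$\varepsilon_n=13\left(\frac{(d+1)(\kappa+d+2)}{c_0\ln(1/b)}\cdot\frac{\ln^2n}{n}\right)^{1/\kappa}.$$

*(c) $\tau(q)\le B_0q^{-b}$ for some $B_0>0$ and $b>0$, and*
$$\varepsilon_n=n^{-\beta}\qquad\text{with}\qquad 0<\beta<\beta_*=\frac{b}{\kappa b+\kappa+d+1}.$$

*Then, almost surely, for all large $n$ the set $C=C_R(\mathbb X_n)$ satisfies*
$$d_H(C,S)\le\varepsilon_n,\qquad d_H(\partial C,\partial S)\le\varepsilon_n, \tag{2}$$
$$C\approx S,\qquad \partial C\approx\partial S, \tag{3}$$
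$$\big||C|_d-|S|_d\big|\lesssim\varepsilon_n,\qquad \big||\partial C|_{d-1}-|\partial S|_{d-1}\big|\lesssim\varepsilon_n. \tag{4}$$

**Remark 1 (Theorems 1 and 2 of [3] follow).** Case (a) is Theorem 1 of [3]. Case (b) is the exponential part of Theorem 2 there, with an explicit constant depending only on $(d,\alpha,f_0,R,R_i,b)$, as that statement requires. The decay condition is printed in [3] with $b^{-q}$ and $b<1$; we read it as $b^q$, as in its proof.

For polynomial decay, the rate in [3] is $(\ln^an/n^{1-\gamma})^{1/\kappa}$ for a certain $a$, where
$$1-\gamma=\frac{b'-1}{b'+\lambda},\qquad\lambda=1+\frac d\kappa .$$
Here $b'=b$ under strong mixing, $b'=b/2$ under $\theta$-weak dependence, and $b'>1$ is required. Since $\kappa\ge1$,
$$\kappa\beta_*=\frac b{b+\lambda+1/\kappa}\ge\frac b{b+\lambda+1}>\frac{b-1}{b+\lambda}\ge1-\gamma .$$
So for $\beta$ close to $\beta_*$, the sequence $n^{-\beta}$ is eventually smaller than that rate, whatever the value of $a$. For example, take $d=2$, $\alpha=0$ and $b=4$. Then $\beta_*=8/21$, whereas the exponents in [3] are $6/19$ under strong mixing and $2/13$ under $\theta$-weak dependence.

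No upper bound on $f$ is needed here. The proof in [3] uses one under $\theta$-weak dependence (see Remark 3 there).

### 3.3. Main arguments for Theorem 1

The theorem follows from two statements. The first is deterministic: if no empty ball of radius $R$ reaches deep into $S$, then all the conclusions hold.

**Proposition 1.** *Let $S$ have the $(R_o,R_i)$-rolling property, let $0<R<R_o$, and let $0<\varepsilon\le\min(r/400,\,R_o-R)$. Suppose that $Y\subset\mathbb R^d$ satisfies*

- *(H1) $s\le\varepsilon$ on $Y$;*
- *(H2) $\mathring B(z,R)$ meets $Y$ whenever $s(z)\le R-\varepsilon$.*

*Put $C=C_R(Y)$. Then there is a homeomorphism $\Phi$ of $\mathbb R^d$ with $\Phi(C)=S$ and $\|\Phi(x)-x\|\le\varepsilon$ for all $x$. Moreover $|\partial S|_{d-1}<\infty$ and, with $K_d$ depending only on $d$,*
$$\big||C|_d-|S|_d\big|\le K_d\frac\varepsilon r|S|_d,\qquad \big||\partial C|_{d-1}-|\partial S|_{d-1}\big|\le K_d\frac\varepsilon r|\partial S|_{d-1}.$$

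Such a $\Phi$ also maps $\partial C$ onto $\partial S$. Hence (2)–(4) hold with $\varepsilon$ in place of $\varepsilon_n$.

The second statement says how many observations guarantee (H2).

**Proposition 2.** *Assume (S), where $S$ need not be the support of $f$. Let $q:(0,1)\to\{1,2,\dots\}$ be nonincreasing, with $\tau(q(\delta))\lesssim\delta^\nu$ for some $\nu>\kappa+d+1$. Put*
$$N(\delta)=q(\delta)\left\lceil\frac{(d+1)\ln(1/\delta)}{c_0\,\delta^\kappa}\right\rceil .$$
*Almost surely, for all small enough $\varepsilon>0$ and all $n\ge N(\varepsilon/12)$, every ball $\mathring B(z,R)$ with $s(z)\le R-\varepsilon$ contains a point of $\mathbb X_n$ at which $s<-\varepsilon/12$.*

We apply the Borel–Cantelli lemma over dyadic scales instead of sample sizes. This classical device is available because a ball that has been hit stays hit, and it covers all small scales at once.

## 4. Level set estimation

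### 4.1. Distributional background

Let $t>0$ and $L_t=\overline{\{f>t\}}$. Given a density estimator $\widehat f_n$, set
$$\widehat L_{t,R}=C_R\big(\mathbb X_n\cap\{\widehat f_n\ge t\}\big).$$
We assume:

**(L)** $f\in C^2(\mathbb R^d)$ has a bounded gradient, and its Hessian has operator norm at most $M$. The set $\{f=t\}$ is nonempty, and $\|\nabla f\|\ge m>0$ on it.

This holds at the regular levels of the $C^2$ densities in [3, Section 4], with $m=m_t$ and $M=f^{(2)}_{\max}$ in the notation used there.

### 4.2. Main theoretical results

**Theorem 2.** *Assume (L) and let $0<R<m/M$. Suppose that, almost surely, $\sup|\widehat f_n-f|\le\varepsilon_n'$ for large $n$, where $\varepsilon'_n\to0$. Assume one of the cases (a)–(c) of Theorem 1, and define $\varepsilon_n$ as there with $\alpha=0$, $f_0=t$ and $r=R$.*

*Then, almost surely, for all large $n$, (2)–(4) hold for $C=\widehat L_{t,R}$ and $S=L_t$, with $\varepsilon_n+24\varepsilon_n'/m$ in place of $\varepsilon_n$.*

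**Remark 2.** This contains Theorem 3 of [3]. The comparison is that of Remark 1, except for polynomial $\theta$-weak dependence, where [3] uses $\lambda=(5d-1)/(2d+2)\ge1$. In that case
$$1-\gamma\le\frac{b-2}{b+2}<\frac b{b+3}=\kappa\beta_*.$$

## 5. Detailed proofs

### 5.1. Proof of Lemma 1

Let $g=\min(1,d(\cdot,E)/\delta)$ and $u_j=\mathbb E\prod_{i=1}^jg(X_{iq})$, with $u_0=1$. The probability to be bounded is at most $u_k$. Since $g$ vanishes on $E$, we have $\mathbb Eg(X_0)\le1-\mu$. By stationarity and (1),
$$u_j\le(1-\mu)u_{j-1}+\tau(q)/\delta .$$
Hence $u_k\le(1-\mu)^k+\tau(q)/(\mu\delta)$. ∎

### 5.2. Preliminary results on rolling balls

**Lemma 2.** *Let $S$ have the $(R_o,R_i)$-rolling property. There are unit vectors $\eta_p$, $p\in\partial S$, with the following properties.*

*(i) $s(p+u\eta_p)=u$ for $-R_i\le u\le R_o$. If $p$ is a point of $\partial S$ nearest to $x\in\mathbb R^d$, then $x=p+s(x)\eta_p$.*

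*(ii) For $p,p'\in\partial S$,*
$$|\langle p-p',\eta_p\rangle|\le\frac{\|p-p'\|^2}{2r},\qquad\|\eta_p-\eta_{p'}\|\le\frac{\|p-p'\|}r .$$

*(iii) On $T=\{|s|\le r/2\}$ the nearest point $\pi(x)\in\partial S$ is unique, and $\pi$ is $4$-Lipschitz.*

*(iv) $|\partial S|_{d-1}<\infty$.*

*Proof.* (i) If two disjoint open balls have a common boundary point $p$, their centres lie on opposite rays from $p$, by the equality case of the triangle inequality. So the rolling balls at $p$ have centres $p+R_o\eta_p$ and $p-R_i\eta_p$ for some unit vector $\eta_p$. For $u\ne0$ in the given range, $\mathring B(p+u\eta_p,|u|)$ lies in one of them and has $p$ on its boundary. This gives the first claim. For the second, if $s(x)\neq0$, apply the opening observation to $\mathring B(x,|s(x)|)$ and the rolling ball on the other side of $\partial S$.

(ii) Since $s$ is $1$-Lipschitz, (i) gives
$$\|p\pm r\eta_p-p'\|\ge r,\qquad\|(p\pm r\eta_p)-(p'\mp r\eta_{p'})\|\ge2r .$$
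Squaring the first pair of inequalities gives the first bound. Adding the squares of the second pair gives
$$\|p-p'\|^2\ge r^2\big(4-\|\eta_p+\eta_{p'}\|^2\big)=r^2\|\eta_p-\eta_{p'}\|^2.$$

(iii) Let $p,p'$ be nearest points to $x,x'\in T$. By (i) and (ii),
$$\|p-p'\|\le\|x-x'\|+|s(x)-s(x')|+\tfrac r2\|\eta_p-\eta_{p'}\|\le2\|x-x'\|+\tfrac12\|p-p'\| .$$

(iv) Fix $p_0\in\partial S$. For $p,p'\in\partial S\cap B(p_0,r/4)$, (ii) gives $|\langle p-p',\eta_{p_0}\rangle|\le\frac12\|p-p'\|$. This piece of $\partial S$ is therefore a Lipschitz graph over a bounded subset of $\eta_{p_0}^\perp$. Finitely many such pieces cover $\partial S$. ∎

### 5.3. Proof of Proposition 1

Rescale so that $r=1$. Then $R\ge1$, $\varepsilon\le1/400$ and $T=\{|s|\le1/2\}$.

Let $\chi=\min(1,(2-4|s|)_+)$, which equals $1$ where $|s|\le1/4$ and $0$ where $|s|\ge1/2$. Define $V(x)=\chi(x)\eta_{\pi(x)}$ on $T$ and $V=0$ elsewhere.

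A map that is $L$-Lipschitz on $T$ and vanishes on $\{|s|\ge1/2\}$ is $L$-Lipschitz on $\mathbb R^d$, because a segment leaving $T$ meets $\{|s|=1/2\}$. By Lemma 2, $V$ is therefore $8$-Lipschitz, $\|V\|\le1$, and
$$s(x+uV(x))=s(x)+u\chi(x)\qquad(x\in\mathbb R^d,\ |u|\le1/2). \tag{5}$$

**Step 1: an equation for the hull.** Let $Z=\{z:\mathring B(z,R)\cap Y=\emptyset\}$ be the closed set of centres of empty balls, and put
$$w(x)=R-d(x,Z)-s(x).$$
By the definition of the hull, $C=\{d(\cdot,Z)\ge R\}=\{s+w\le0\}$. By (H1) and (H2),
$$\{s\ge R+\varepsilon\}\subset Z\subset\{s\ge R-\varepsilon\}.$$
The second inclusion gives $d(x,Z)\ge R-\varepsilon-s(x)$ for every $x$. Next, write $x=p+s(x)\eta_p$. Since $R+\varepsilon\le R_o$, the first inclusion shows that $p+(R+\varepsilon)\eta_p\in Z$, so $d(x,Z)\le|R+\varepsilon-s(x)|$. Thus
$$w\le\varepsilon\ \text{ on }\mathbb R^d,\qquad w\ge-\varepsilon\ \text{ on }\{s\le R+\varepsilon\}\supset T. \tag{6}$$
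Points with $s>R+\varepsilon$ lie in $Z$, hence outside $C$. It follows that
$$\{s\le-\varepsilon\}\subset C\subset\{s\le\varepsilon\}. \tag{7}$$

**Step 2: $w$ is $8\sqrt\varepsilon$-Lipschitz on $T$.** Fix $x\in T$. Let $z$ be a point of $Z$ nearest to $x$, and let $c=\pi(x)-\eta_{\pi(x)}$, so that $s(c)=-1$. For every $y\in\mathbb R^d$ we have $d(y,Z)\le\|y-z\|$ and $s(y)\le\|y-c\|-1$. Hence
$$w(y)\ge R+1-\|y-z\|-\|y-c\|,\qquad\text{with equality at }y=x .$$
Also $\|x-z\|\ge R-\varepsilon-s(x)\ge1/4$ and $\|x-c\|=1+s(x)\ge1/2$. For $e\ne0$, the arithmetic–geometric mean inequality gives
$$\|e+h\|\le\frac{\|e+h\|^2+\|e\|^2}{2\|e\|}=\|e\|+\frac{\langle e,h\rangle}{\|e\|}+\frac{\|h\|^2}{2\|e\|}.$$
Applying this with $e=x-z$ and $e=x-c$, we find a vector $v$ such that
$$w(x+h)\ge w(x)+\langle v,h\rangle-3\|h\|^2\qquad\text{for all }h\in\mathbb R^d. \tag{8}$$
Take $h=v/6$. By (6) we get $\|v\|^2/12\le2\varepsilon$, so $\|v\|\le5\sqrt\varepsilon$.

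Now let $x'\in T$. If $\|x-x'\|\le\sqrt\varepsilon$, then (8) gives $w(x)-w(x')\le8\sqrt\varepsilon\,\|x-x'\|$. Otherwise (6) gives $w(x)-w(x')\le2\varepsilon\le2\sqrt\varepsilon\,\|x-x'\|$. Exchanging $x$ and $x'$ proves the claim.

**Step 3: the homeomorphism.** Define
$$\Phi(x)=x+w(x)V(x).$$
By (6) and Step 2, $wV$ is bounded by $\varepsilon$ and has Lipschitz constant at most $8\sqrt\varepsilon+8\varepsilon\le1/2$. For each $y$, the contraction $x\mapsto y-w(x)V(x)$ has a unique fixed point, so $\Phi$ is a bijection of $\mathbb R^d$. It is a homeomorphism, since it is Lipschitz and
$$\|x-x'\|\le2\|\Phi(x)-\Phi(x')\|. \tag{9}$$

If $|s(x)|\le1/4$, then $s(\Phi(x))=s(x)+w(x)$ by (5), so $\Phi(x)\in S$ if and only if $x\in C$. If $|s(x)|>1/4$, both statements are equivalent to $s(x)<0$, by (7) and because $\Phi$ moves points by at most $\varepsilon$. Hence $\Phi(C)=S$.

**Step 4: the perimeter.** Let $x\in\partial C$. Then $|s(x)|\le\varepsilon$ by (7), and $0=s(\Phi(x))=s(x)+w(x)$. So on $\partial C$ we have $s=-w$ and $\Phi=\pi$.

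Take distinct $x,x'\in\partial C$, with images $p,p'\in\partial S$. Put $\ell=\|p-p'\|$ and $a=s(x)-s(x')$. Then $|a|\le2\varepsilon$, and also $|a|\le16\sqrt\varepsilon\,\ell$ by Step 2 and (9). We have
$$x-x'=(p-p'+a\eta_p)+s(x')(\eta_p-\eta_{p'}).$$
By Lemma 2(ii), the last term has norm at most $\varepsilon\ell$, and
$$\big|\,\|p-p'+a\eta_p\|^2-\ell^2\big|=\big|2a\langle p-p',\eta_p\rangle+a^2\big|\le|a|\ell^2+a^2\le258\,\varepsilon\ell^2 .$$
Consequently $\big|\,\|x-x'\|-\ell\,\big|\le259\,\varepsilon\ell$. This bounds the Lipschitz constants of the bijection $\Phi:\partial C\to\partial S$ and of its inverse, so
$$(1-259\varepsilon)^{d-1}|\partial S|_{d-1}\le|\partial C|_{d-1}\le(1+259\varepsilon)^{d-1}|\partial S|_{d-1}.$$
These quantities are finite by Lemma 2(iv).

**Step 5: the volume.** By (5) and (7), the map $x\mapsto x-\varepsilon V(x)$ sends $S$ into $C$ and $C$ into $S$. It multiplies distances by at least $1-8\varepsilon$. Hence
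$$|C|_d\ge(1-8\varepsilon)^d|S|_d,\qquad|S|_d\ge(1-8\varepsilon)^d|C|_d .$$
Undoing the scaling replaces $\varepsilon$ by $\varepsilon/r$ in the conclusions of Steps 4 and 5. ∎

### 5.4. Proof of Proposition 2

Let $0<\delta<\min(1,r/6)$. For $z$ with $s(z)\le R-6\delta$, put
$$E_z=B(z,R-2\delta)\cap\{s\le-2\delta\}.$$

**Mass of $E_z$.** There is a point $c$ with $s(c)\le-r$ and $\|z-c\|\le R+r-6\delta$. Indeed, take $c=z$ if $s(z)\le-r$. Otherwise write $z=p+s(z)\eta_p$ and take $c=p-r\eta_p$. The segment $[z,c]$ therefore contains a point $y$ with $\|y-z\|\le R-3\delta$ and $\|y-c\|\le r-3\delta$.

Consider the cylinder with centre $y$, height $\delta$ and radius $\sqrt{r\delta/2}$, whose axis is a line through $z$ and $c$. For $\rho\in\{r,R\}$,
$$(\rho-2\delta)^2-\big(\rho-\tfrac52\delta\big)^2=\tfrac\delta2\big(2\rho-\tfrac92\delta\big)\ge\frac{r\delta}2 .$$
So the cylinder lies in $B(z,R-2\delta)\cap B(c,r-2\delta)\subset E_z$. Since $f\ge f_0\delta^\alpha$ on $E_z$,
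$$\mathbb P(X_0\in E_z)\ge f_0\delta^\alpha\cdot\delta\,\omega_{d-1}(r\delta/2)^{\frac{d-1}2}=c_0\delta^\kappa .$$

**Union bound.** Choose a maximal $\delta$-separated subset $G_\delta$ of $\{s\le R-6\delta\}$. It has $O(\delta^{-d})$ points. Call $\delta$ *bad* if, for some $z\in G_\delta$, all of $X_1,\dots,X_{N(\delta)}$ are at distance at least $\delta$ from $E_z$. By Lemma 1 with $\mu=c_0\delta^\kappa$,
$$\mathbb P(\delta\text{ is bad})\lesssim\delta^{-d}\big(\delta^{d+1}+\delta^{\nu-\kappa-1}\big)=\delta+\delta^{\nu-\kappa-d-1}.$$
This is summable along $\delta=2^{-j}$. Almost surely, only finitely many of these dyadic values are bad.

**Conclusion.** For small enough $\varepsilon$, the dyadic $\delta\in(\varepsilon/12,\varepsilon/6]$ is not bad. Let $n\ge N(\varepsilon/12)\ge N(\delta)$ and $s(z)\le R-\varepsilon\le R-6\delta$. Pick $z'\in G_\delta$ with $\|z-z'\|\le\delta$, and then $i\le n$ with $d(X_i,E_{z'})<\delta$. This point satisfies $\|X_i-z\|<R$ and $s(X_i)<-\delta<-\varepsilon/12$. ∎

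### 5.5. Proof of Theorem 1

Almost surely $\mathbb X_n\subset S$ for all $n$, so $Y=\mathbb X_n$ satisfies (H1). Also $\varepsilon_n\to0$. By Propositions 1 and 2, it suffices to choose an admissible function $q$ such that $N(\varepsilon_n/12)\le n$ for large $n$.

(a) Take $q=1$. Since $\ln(12/\varepsilon_n)\sim(\ln n)/\kappa$, we get $N(\varepsilon_n/12)/n\to(12/13)^\kappa/\kappa<1$.

(b) Take $\nu=\kappa+d+2$ and $q(\delta)=\lceil\nu\ln(1/\delta)/\ln(1/b)\rceil$. Then $\tau(q(\delta))\le B_0\delta^\nu$, and $N(\varepsilon_n/12)/n\to(12/13)^\kappa/\kappa^2<1$.

(c) Since $\beta<\beta_*$, there is $\nu>\kappa+d+1$ with $\beta(\kappa+\nu/b)<1$. Take $q(\delta)=\lceil\delta^{-\nu/b}\rceil$. Then $\tau(q(\delta))\le B_0\delta^\nu$, and $N(\varepsilon_n/12)\lesssim n^{\beta(\kappa+\nu/b)}\ln n=o(n)$. ∎

### 5.6. Proof of Theorem 2

Being Lipschitz and integrable, $f$ tends to $0$ at infinity. So $S=\{f\ge t\}$ is compact. We first check that it has the $(\rho,\rho)$-rolling property with $\rho=m/M$, a fact due to Walther [14].

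Let $f(p)=t$ and $\eta_p=-\nabla f(p)/\|\nabla f(p)\|$. By Taylor's formula,
$$\big|f(x)-t+\|\nabla f(p)\|\langle x-p,\eta_p\rangle\big|\le\tfrac M2\|x-p\|^2 . \tag{10}$$
The ball $\mathring B(p\pm\rho\eta_p,\rho)$ is the set where $\frac M2\|x-p\|^2<\pm m\langle x-p,\eta_p\rangle$. By (10), $f<t$ on the ball with the plus sign and $f>t$ on the other. This proves the rolling property, and shows that $\partial S=\{f=t\}$ and $S=L_t$. Thus (S) holds with $R_o=R_i=\rho$, $\alpha=0$ and $f_0=t$.

If $|s(x)|\le\rho$, then (10) applied to $x=p+s(x)\eta_p$ gives $|f(x)-t|\ge m|s(x)|/2$. On the closed set $\{|s|\ge\rho\}$, the continuous function $|f-t|$ is positive and tends to $t$ at infinity, so it is bounded away from $0$. Hence, for large $n$,
$$s(x)>\frac{2\varepsilon_n'}m\ \Longrightarrow\ \widehat f_n(x)<t,\qquad\quad s(x)<-\frac{2\varepsilon_n'}m\ \Longrightarrow\ \widehat f_n(x)>t .$$

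Put $\varepsilon=\varepsilon_n+24\varepsilon_n'/m$ and $Y=\mathbb X_n\cap\{\widehat f_n\ge t\}$. The first implication gives (H1). With the choices of $q$ in Section 5.5, we have $N(\varepsilon/12)\le N(\varepsilon_n/12)\le n$ for large $n$. The sample points supplied by Proposition 2 satisfy $s<-\varepsilon/12\le-2\varepsilon'_n/m$, so they belong to $Y$ by the second implication. This gives (H2), and Proposition 1 applies. ∎

## 6. Conclusion and perspectives

Under the rolling ball assumptions, the Hausdorff, topological, volume and perimeter statements all follow from one bound on how far an empty ball can reach into the target set. Proposition 1 is deterministic and does not require $Y$ to be finite. It therefore applies to any observation scheme for which (H1) and (H2) can be checked.

We do not claim that the exponent $\beta_*$ or the numerical constants are optimal. The kernel density rates of [3, Proposition 5], which supply values of $\varepsilon_n'$, and the special processes of [3, Proposition 3] are separate results that we have not revisited. We also leave aside minimax rates under polynomial decay and the data-driven choice of $R$.

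## References

[1] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete & Computational Geometry*, 59:923–971, 2018.

[2] C. Aaron, A. Cholaquidis, and R. Fraiman. Estimation of surface area. *Electronic Journal of Statistics*, 16(2):3751–3788, 2022.

[3] C. Aaron, P. Doukhan, and L. Reboul. Set estimation under dependence. Preprint hal-04375650, 2024.

[4] E. Arias-Castro and A. Rodríguez-Casal. On estimating the perimeter using the alpha-shape. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53(3):1051–1068, 2017.

[5] F. Chazal, D. Cohen-Steiner, and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete & Computational Geometry*, 41:461–479, 2009.

[6] F. Chazal, D. Cohen-Steiner, A. Lieutier, and B. Thibert. Shape smoothing using double offsets. In *Proceedings of the ACM Symposium on Solid and Physical Modeling*, 2007.

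[7] J. Dedecker and P. Doukhan. A new covariance inequality and applications. *Stochastic Processes and their Applications*, 106:63–80, 2003.

[8] J. Dedecker, P. Doukhan, G. Lang, J. R. León, S. Louhichi, and C. Prieur. *Weak Dependence: With Examples and Applications*. Lecture Notes in Statistics 190. Springer, 2007.

[9] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

[10] S. Kallel and S. Louhichi. Topological reconstruction of compact supports of dependent stationary random variables. *Advances in Applied Probability*, 2024. arXiv:2307.11674.

[11] M. Lewicka and Y. Peres. Which domains have two-sided supporting unit spheres at every boundary point? arXiv:1810.06747, 2018.

[12] A. Rodríguez-Casal. Set estimation under convexity type assumptions. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43(6):763–774, 2007.

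[13] A. Rodríguez-Casal and P. Saavedra-Nieves. A data-adaptive method for estimating density level sets under shape conditions. *The Annals of Statistics*, 50(3):1653–1668, 2022.

[14] G. Walther. Granulometric smoothing. *The Annals of Statistics*, 25(6):2273–2299, 1997.

[15] G. Walther. On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Mathematical Methods in the Applied Sciences*, 22:301–316, 1999.
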